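# Minimizing the Probability of Drawdown by Optional Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Angoshtari, Bayraktar, and Young. It concerns a fund that trades in a Black–Scholes market over an infinite horizon. The payout rate is a continuous, non-decreasing function of the fund's value, larger than riskless interest below a (possibly infinite) safe level and smaller above it. The theorem gives the minimum probability of drawdown and states that the ruin-minimizing strategy attains it. Our proof applies Itô's formula to a function of one variable, stops at a variable level, and differentiates with respect to that level. It needs no verification lemma, boundary-value problem, or prior solution of the ruin problem.

## 1. Introduction

We reprove the main result, Theorem 3.1, of Angoshtari, Bayraktar, and Young (2016), hereafter ABY. A fund suffers *drawdown* when its value falls to a given fraction of its running maximum. For a Black–Scholes market, an infinite horizon, and a payout function satisfying Assumption 2.1 below, ABY compute the smallest possible probability of this event. They show that it is attained by the strategy that is optimal against a fixed ruin level.

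Their proof has two parts. When the past maximum is at or above the safe level, they invoke the ruin theorem of Bäuerle and Bayraktar (2014), which rests on a time change and a pathwise comparison. Otherwise, they prove a verification lemma for functions of the value and its maximum, pose a nonlinear boundary-value problem with a condition on the diagonal, and check a proposed solution.

We replace both parts with one argument. Measured on a suitable scale $p$, the fund is a supermartingale under every strategy and a martingale under the proposed one. Stop the fund at drawdown or on reaching a level $y$. The expectation of $p$ at that time is then non-increasing in $y$. It also depends only on the law of the fund's peak, because the value at drawdown is a function of the peak. Differentiating in $y$ gives a linear first-order inequality for that law, with equality under the proposed strategy. Integrating it proves optimality and produces the formula at the same time.

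The ingredients are classical. Using the scale function of the diffusion with the largest ratio of drift to variance as a bound for all controls goes back to Pestien and Sudderth (1985). Obtaining the law of a martingale's maximum from optional stopping at first passage times is a standard device; see Blackwell and Dubins (1963), Azéma and Yor (1979), and Rogers (1993). For an uncontrolled diffusion, the law of the peak before drawdown, which is the equality case of our Proposition 3.1, is due to Lehoczky (1977). Other derivations use martingales involving the running maximum (Cheridito et al., 2012), two-sided exit bounds (Landriault et al., 2017), or excursions (Fitzsimmons, 2022; Salminen and Vallois, 2024). We do not assume any of these results. Our contribution is to observe that the optional-stopping calculation survives as an inequality under an arbitrary strategy, and that this inequality yields the whole theorem.

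Section 2 states the problem and proves the supermartingale property. Section 3 derives the theorem. Section 4 checks that the optimally controlled process exists, which ABY take for granted, and shows along the way that it does not reach the safe level in finite time.

## 2. Problem statement and a preliminary lemma

The market has a riskless rate $r>0$ and one risky asset, a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. A fund with value $x$ pays out at rate $c(x)$. Our hypothesis on $c$ is that of ABY.

**Assumption 2.1.** The function $c$ is continuous, non-negative, and non-decreasing on $(0,\infty)$. There is a *safe level* $w_s\in(0,\infty]$ such that
$$a(x):=c(x)-rx$$
is positive for $x<w_s$ and negative for $x>w_s$. ∎

If the amount $\pi_t$ is held in the risky asset, the fund's value satisfies
$$dW_t=\big[(\mu-r)\pi_t-a(W_t)\big]\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w. \tag{2.1}$$
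Given $\alpha\in(0,1)$ and a past maximum $m\ge w>0$, set
$$M_t=\max\Big(m,\ \sup_{s\le t}W_s\Big),\qquad \tau=\inf\{t\ge0: W_t\le\alpha M_t\}.$$
We follow the fund only up to the drawdown time $\tau$. A strategy is *admissible* if it is progressively measurable and $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$. One may further require, as ABY do, that it be adapted to the filtration of $W$; nothing below changes. The minimum probability of drawdown is
$$\phi(w,m)=\inf_\pi \mathbf P(\tau<\infty).$$

Let $\delta=\frac12\big(\frac{\mu-r}{\sigma}\big)^2$, and define
$$\pi^*(x)=\frac{2a(x)}{\mu-r},\qquad g(x,m)=\int_{\alpha m}^x\exp\Big(-\int_{\alpha m}^z\frac{\delta\,dv}{a(v)}\Big)\,dz. \tag{2.2}$$
"Under $\pi^*$" refers to the feedback strategy $\pi_t=\pi^*(W_t)$. If $w_s<\infty$, then $a(w_s)=0$, and by convention a fund at $w_s$ stays there under $\pi^*$. Proposition 4.1, whose proof is independent of Sections 2 and 3, confirms that this strategy is well defined and admissible.

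Fix $(w,m)$ with $\alpha m<w\le m$ and $w<w_s$, and write $p(x)=g(x,m)$. On $[\alpha m,w_s)$,
$$p(\alpha m)=0,\qquad 0<p'\le 1,\qquad p''=-\delta p'/a .$$
For $y\in[w,w_s)$, let
$$T_y=\inf\{t\ge 0:W_t=y\},\qquad S_y=\tau\wedge T_y .$$

**Lemma 2.1.** *Under every admissible strategy, $S_y<\infty$ almost surely for each $y\in[w,w_s)$, and*
$$G(y):=\mathbf E\,p(W_{S_y})$$
*is non-increasing in $y$. Under $\pi^*$, the function $G$ is constant.*

*Proof.* Up to time $S_y$, the fund stays in $[\alpha m,y]$, where $p'$, $a$, and $\pi^*$ are bounded and bounded away from zero. Put $u_t=\pi_t/\pi^*(W_t)$. By Itô's formula, the drift of $p(W)$ is
$$p'\Big[(\mu-r)\pi-a-\frac{(\mu-r)^2\pi^2}{4a}\Big]=-a\,p'\,(1-u)^2 .$$
Thus $p(W_{t\wedge S_y})=p(w)+N_t-A_t$, with
$$N_t=\int_0^{t\wedge S_y}\sigma\,(\pi^*p')(W_s)\,u_s\,dB_s,\qquad A_t=\int_0^{t\wedge S_y}(a\,p')(W_s)\,(1-u_s)^2\,ds .$$

Since $p\ge0$, we have $0\le A\le p(w)+N$. The continuous local martingale $N$ is therefore bounded below, so it converges to a finite limit. Hence $A_\infty<\infty$. Also $\langle N\rangle_\infty<\infty$, because a convergent continuous local martingale has finite quadratic variation (Revuz and Yor, 1999, Proposition V.1.8). So both $u^2$ and $(1-u)^2$ are almost surely integrable over $[0,S_y)$. Their sum is at least $\frac12$, and thus $S_y<\infty$.

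The process $p(W_{t\wedge S_y})$ is a bounded local supermartingale, hence a supermartingale. Under $\pi^*$, we have $u=1$, and it is a martingale. For $w\le x\le y$, optional stopping at $S_x\le S_y$ gives $G(x)\ge G(y)$, with equality under $\pi^*$. ∎

## 3. Minimum probability of drawdown

Let $H=\sup_{0\le t<\tau}W_t$ be the peak before drawdown, and let $\ell(x)=\alpha\max(x,m)$ be the drawdown level in force once the fund has peaked at $x$. Note that $\alpha m\le\ell(x)<x$ for $x\ge w$. For $y\in[w,w_s)$, define
$$\Lambda(y)=\int_w^y\frac{p'(x)\,dx}{p(x)-p(\ell(x))}. \tag{3.1}$$

**Proposition 3.1.** *For every admissible strategy and every $y\in[w,w_s)$,*
$$\mathbf P(H\ge y)\le e^{-\Lambda(y)},$$
*with equality under $\pi^*$.*

*Proof.* Let $Q(y)=\mathbf P(H\ge y)$. This function is non-increasing and left-continuous, $Q(w)=1$, and $-dQ$ is the law of $H$ restricted to $[w,w_s)$.

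Drawdown cannot occur at time $T_y$, because $\ell(y)<y$. Since $S_y<\infty$, almost surely one of two things happens:

- $T_y<\tau$, in which case $H\ge y$ and $W_{S_y}=y$;
- $\tau<T_y$, in which case $H<y$ and, by continuity of paths, $W_{S_y}=\alpha M_\tau=\ell(H)$.

Therefore,
$$G(y)=p(y)\,Q(y)-\int_{[w,y)}p(\ell(x))\,dQ(x).$$
As $p$ and $\Lambda$ are $C^1$, the product rule for Stieltjes measures gives
$$dG=p'Q\,dy+(p-p\circ\ell)\,dQ=(p-p\circ\ell)\,e^{-\Lambda}\;d\big(e^{\Lambda}Q\big). \tag{3.2}$$
The factor $(p-p\circ\ell)e^{-\Lambda}$ is positive. By Lemma 2.1, $e^\Lambda Q$ is therefore non-increasing, and it is constant under $\pi^*$. Its value at $w$ is $1$. ∎

The theorem follows on letting $y\uparrow w_s$. To state it in the form given by ABY, define, for $y,m<w_s$,
$$f(y)=\alpha\Big[\frac1{g(y,y)}-\frac{\delta}{a(\alpha y)}\Big],\qquad k(m)=\exp\Big(-\int_m^{w_s}f(y)\,dy\Big),$$
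and let $g(w_s,w_s)=\lim_{y\uparrow w_s}g(y,y)$. When $w_s=\infty$, the quotient $k(m)/g(w_s,w_s)$ can be an indeterminate form. As in Remark 3.1 of ABY, it then stands for
$$\lim_{y\to\infty}\frac{\exp\big(-\int_m^y f(x)\,dx\big)}{g(y,y)} . \tag{3.3}$$
The proof shows that this limit always exists.

**Theorem 3.1** (Angoshtari, Bayraktar, and Young). *Suppose Assumption 2.1 holds, $0<\alpha m<w_s$, and $\alpha m\le w\le\min(m,w_s)$. Then*
$$\phi(w,m)=\begin{cases}1-\dfrac{g(w,m)}{g(w_s,m)}, & \text{if } m\ge w_s,\\[3mm] 1-k(m)\,\dfrac{g(w,m)}{g(w_s,w_s)}, & \text{if } m<w_s.\end{cases} \tag{3.4}$$
*The minimum is attained by the feedback strategy*
$$\pi^*(x)=\frac{2\,(c(x)-rx)}{\mu-r},$$
*which depends on neither $m$ nor $\alpha$.*

The condition $\alpha m<w_s$ omits only the point $\alpha m=w=w_s$ from the domain in ABY. There, the quotient in (3.4) reads $0/0$, and $\phi=1$ by definition.

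*Proof.* If $w=\alpha m$, then $\tau=0$ and $\phi=1$. If $w=w_s$, the fund stays at $w_s$ under $\pi^*$, and $\phi=0$. Both values agree with (3.4), so assume $\alpha m<w<w_s$.

Under any admissible strategy, Lemma 2.1 shows that $H\ge y$ almost surely on $\{\tau=\infty\}$, for each $y\in[w,w_s)$. By Proposition 3.1,
$$\mathbf P(\tau=\infty)\ \le\ \mathbf P(H\ge w_s)\ \le\ \lim_{y\uparrow w_s}e^{-\Lambda(y)} .$$
The limit exists because $\Lambda$ is increasing. Under $\pi^*$, the second inequality is an equality, again by Proposition 3.1. So is the first: on $\{\tau<\infty\}$ the peak is finite and attained, and it lies below $w_s$, because a fund that reaches $w_s$ stays there and escapes drawdown. Hence $\pi^*$ is optimal, and
$$\phi(w,m)=1-\exp\Big(-\int_w^{w_s}\frac{p'(x)\,dx}{p(x)-p(\alpha\max(x,m))}\Big). \tag{3.5}$$

It remains to rewrite (3.5) as (3.4). For $x\le m$, we have $p(\ell(x))=0$. Thus
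$$e^{-\Lambda(y)}=\frac{g(w,m)}{g(y,m)}\qquad\text{for } y\le m,$$
which gives the first line of (3.4).

For $m\le y<w_s$, (2.2) gives $g(y,y)=\big(p(y)-p(\alpha y)\big)/p'(\alpha y)$. Taking the logarithmic derivative,
$$\frac{d}{dy}\ln g(y,y)=\Lambda'(y)-\frac{\alpha}{g(y,y)}+\frac{\alpha\delta}{a(\alpha y)}=\Lambda'(y)-f(y).$$
Integrate from $m$ to $y$, and use $e^{-\Lambda(m)}=g(w,m)/g(m,m)$, to obtain
$$e^{-\Lambda(y)}=\exp\Big(-\int_m^y f(x)\,dx\Big)\,\frac{g(w,m)}{g(y,y)} .$$
Now let $y\uparrow w_s$. If $w_s<\infty$, then $g(y,y)$ has a finite positive limit and $f$ is bounded on $[m,w_s)$, so the two factors converge separately. If $w_s=\infty$, the identity shows that the limit (3.3) exists. In both cases we obtain the second line of (3.4). ∎

**Remark 3.1.** Equation (3.2) explains why a moving ruin level does not alter the optimal strategy. On the scale $p$, a fund at a new peak $y$ stakes $p(y)-p(\ell(y))$ in order to win $p'(y)\,dy$. No strategy makes this bet favorable, and $\pi^*$ makes it fair whatever the stake. So $\pi^*$ minimizes the hazard rate of the peak at all levels simultaneously. ∎

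## 4. The optimally controlled fund

Under $\pi^*$, equation (2.1) becomes
$$dW_t=a(W_t)\,(dt+\eta\,dB_t),\qquad \eta=\frac{2\sigma}{\mu-r}. \tag{4.1}$$
Any proof of Theorem 3.1 presupposes that this equation has a solution. Since $c$ need not be Lipschitz, we include the justification.

We use the following standard fact. *A one-dimensional equation $dX=b(X)\,dt+s(X)\,dB$ has a pathwise unique strong solution if $b$ and $s$ are bounded and continuous, and $s$ is bounded below by a positive constant and has bounded variation on compact intervals.* Pathwise uniqueness is the theorem of Nakao (1972). Weak existence, and then strong existence, follow from Theorem 5.4.22 and Corollary 5.3.23 of Karatzas and Shreve (1991).

**Proposition 4.1.** *Suppose Assumption 2.1 holds and $\alpha m<w<w_s$. Then (4.1) has a strong solution from $w$, defined up to the time it hits $\alpha m$, which almost surely does not reach $w_s$ in finite time. In particular, $\pi_t=\pi^*(W_t)\mathbf 1_{\{t<\tau\}}$ is admissible.*

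*Proof.* For $y\in(w,w_s)$, the function $a$ is continuous and positive on $[\alpha m,y]$. It has bounded variation there because $c$ is monotone. Extend it continuously by constants outside this interval, and apply the fact above. This solves (4.1) up to the exit time $\zeta_y$ from $(\alpha m,y)$. By uniqueness, the solutions for different $y$ are consistent.

Define, on $[\alpha m,w_s)$,
$$V(x)=\ln\frac{x}{\alpha m}\quad\text{if } w_s=\infty,\qquad V(x)=\ln\frac{w_s-\alpha m}{w_s-x}\quad\text{if } w_s<\infty .$$
In the first case, the drift of $V(W)$ is $q-\frac12\eta^2q^2\le 1/(2\eta^2)$, with $q=a(W)/W$. In the second case, it is $q+\frac12\eta^2q^2$, with $q=a(W)/(w_s-W)$. Here $0<q\le r$, because $c(W)\le c(w_s)=rw_s$.

In both cases the drift is at most a constant $K$ that does not depend on $y$. As $V\ge0$,
$$V(y)\,\mathbf P\big(\zeta_y\le t,\ W_{\zeta_y}=y\big)\le\mathbf E\,V(W_{t\wedge\zeta_y})\le V(w)+Kt .$$
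Since $V(y)\to\infty$ as $y\uparrow w_s$, this probability tends to $0$ for each $t$. Thus, on every bounded time interval, the solution stopped at $\alpha m$ almost surely stays in a compact subset of $[\alpha m,w_s)$. Drawdown occurs no later than the hitting time of $\alpha m$, so the strategy is defined up to $\tau$. It is progressively measurable for the filtration of $W$ and has locally bounded paths. ∎

**Remark 4.1.** For finite $w_s$, ABY prove that the safe level is not reached under an additional condition on $c'$. In their Remark 4.2, they ask for a proof in general. Proposition 4.1 provides one. ∎

**Example 4.1.** Let $c(x)=rx+L$ with $L>0$, so that $w_s=\infty$. With $\gamma=\delta/L$, we have $\Lambda'(y)=\gamma/(e^{\gamma(1-\alpha)y}-1)$ for $y\ge m$. Formula (3.5) gives
$$\phi(m,m)=1-\big(1-e^{-\gamma(1-\alpha)m}\big)^{1/(1-\alpha)}<1 .$$
So drawdown can be avoided with positive probability even when there is no finite safe level. This shows that Proposition 4.3 of ABY, which would give $\phi\equiv1$ here, does not hold as stated. Their main theorem does not depend on that proposition. ∎

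## References

Angoshtari, Bahman, Erhan Bayraktar, and Virginia R. Young (2016), Optimal investment to minimize the probability of drawdown, *Stochastics*, 88(6): 946–958. Statement numbers refer to arXiv:1506.00166, version of 11 December 2015.

Azéma, Jacques and Marc Yor (1979), Une solution simple au problème de Skorokhod, *Séminaire de Probabilités XIII*, Lecture Notes in Mathematics 721: 90–115.

Bäuerle, Nicole and Erhan Bayraktar (2014), A note on applications of stochastic ordering to control problems in insurance and finance, *Stochastics*, 86(2): 330–340.

Blackwell, David and Lester E. Dubins (1963), A converse to the dominated convergence theorem, *Illinois Journal of Mathematics*, 7: 508–514.

Cheridito, Patrick, Ashkan Nikeghbali, and Eckhard Platen (2012), Processes of class Sigma, last passage times, and drawdowns, *SIAM Journal on Financial Mathematics*, 3: 280–303.

Fitzsimmons, Patrick J. (2022), A proof of Lehoczky's theorem on drawdowns, arXiv:2209.04695.

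Karatzas, Ioannis and Steven E. Shreve (1991), *Brownian Motion and Stochastic Calculus*, second edition, New York: Springer-Verlag.

Landriault, David, Bin Li, and Hongzhong Zhang (2017), A unified approach for drawdown (drawup) of time-homogeneous Markov processes, arXiv:1702.07786.

Lehoczky, John P. (1977), Formulas for stopped diffusion processes with stopping times based on the maximum, *Annals of Probability*, 5(4): 601–607.

Nakao, Shintaro (1972), On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations, *Osaka Journal of Mathematics*, 9(3): 513–518.

Pestien, Victor C. and William D. Sudderth (1985), Continuous-time red and black: how to control a diffusion to a goal, *Mathematics of Operations Research*, 10(4): 599–611.

Revuz, Daniel and Marc Yor (1999), *Continuous Martingales and Brownian Motion*, third edition, Berlin: Springer-Verlag.

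Rogers, L. C. G. (1993), The joint law of the maximum and terminal value of a martingale, *Probability Theory and Related Fields*, 95: 451–466.

Salminen, Paavo and Pierre Vallois (2024), Drawdowns of diffusions, arXiv:2411.18374.
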